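# Adversarial Bandits and Scheduling with Constant Work per Period

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation a bandit algorithm needs in each period when its losses are chosen by an adversary. We prove a speed-up theorem for mirror descent with a self-concordant potential and unbiased loss estimates that can be tabulated in polynomial time. Any such method can be replaced by one that performs $O(1)$ arithmetic operations in *every* period, provided that actions may be output by reference to a stored table. The standard bound on pseudo-regret grows only by a factor $1+\varepsilon$ and an additive term polynomial in the problem size, $1/\varepsilon$ and $\log T$.

Up to such additive terms, constant work gives regret $O(d\sqrt{T\log T})$ for every $d$-dimensional linear bandit with an efficient linear optimization oracle, and $(1+\varepsilon)\sqrt{2NT}$ for $N$-armed bandits. For the total completion time of $n$ jobs with adversarial sizes in $[0,1]$ on $m$ machines, it gives $O(\frac{n^3}{m}\sqrt{T\log T})$. If a single machine schedule must instead be edited in one array, with $w\in[1,n]$ amortized work per period, we show that the optimal regret against an oblivious adversary is $\tilde\Theta(n^{3.5}\sqrt{T/w})$ for $T\ge\mathrm{poly}(n)$.

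**CCS Concepts:** Theory of computation → Online learning algorithms; Scheduling algorithms.

**Keywords:** Adversarial linear bandits, Constant update time, Work–regret tradeoffs

## 1 Introduction

A scheduler that learns from experience competes for processor time with the jobs it schedules. With this concern in mind, Benadè, Das and Lavastida [6] studied a game lasting $T$ periods. In each period the scheduler arranges $n$ jobs on $m$ identical machines and then sees only their total completion time. For size vectors $P^t\in[0,1]^n$ drawn independently from one distribution, they obtained regret $O(\frac{n^5}{m}\sqrt{T\log T})$ with $O(T+n^4)$ total work. Their algorithm is fast because a comparison between two jobs, once settled, stays settled. When the workload can change, nothing stays settled.

We study the computational question for arbitrary workloads and arbitrary linear problems. Let $A\subset\mathbb R^d$ be a compact set of actions, of which one, $a_0$, is given. The horizon $T\ge3$ is known. In period $t$, an adversary who knows the past picks an affine function $\ell_t$ with $\ell_t(A)\subseteq[0,1]$. The algorithm then draws $a_t\in A$ and observes $\ell_t(a_t)$. Throughout, regret means pseudo-regret:

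$$\mathrm{Regret}(T)=\sup_{a\in A}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(a)\big).$$

For a loss sequence fixed in advance (an *oblivious* adversary), this is the expected regret against the best action in hindsight. For independent samples it is the regret of [6].

*Work* counts arithmetic operations, comparisons and elementary functions on real numbers, memory accesses, and uniform random draws. No operation extracts digits from a real number. Writing out an action already takes $d$ steps, so an algorithm may output an action *by reference*, giving the address of a stored copy. It pays for creating that copy. We treat editing the action in place separately.

The standard algorithms with near-optimal regret update a $d$-dimensional state after every observation. Repeating each action $b$ times divides their work by $b$, but multiplies their regret bound by $\sqrt b$ [3]. Reaching constant work this way loses a factor of at least $\sqrt d$. So we ask:

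> *Against an adversary, must an algorithm give up regret in order to run in constant time per period?*

### 1.1 Our Contributions

**General Setting:** Mirror descent is specified by a potential and a loss estimator. If the potential has range $\Lambda$ and the estimator has second moment $V$ in the potential's local norm, the usual analysis gives the leading term $\sqrt{2\Lambda VT}$. We call the pair an *efficient scheme* if the potential is self-concordant, the estimates are unbiased multiples of vectors from a list computable in polynomial time, and linear optimization over $A$ takes polynomial time. Definitions 2.2 and 2.4 give the exact conditions.

**THEOREM 1.1.** *Suppose a problem has an efficient $(\Lambda,V)$-scheme of size $s$. For every $\varepsilon\in(0,1)$ there is an algorithm that outputs actions by reference, does $O(1)$ work in every period, and has*
$$\mathrm{Regret}(T)\le(1+\varepsilon)\sqrt{2\Lambda VT}+\mathrm{poly}(s,1/\varepsilon).$$

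The work bound is an absolute constant. It holds in the worst case and includes all preprocessing and all oracle calls. The additive polynomial is large, so the theorem concerns long horizons.

**Bandit Settings:** The theorem applies to the basic adversarial bandit problems.

**THEOREM 1.2.** *With output by reference and $O(1)$ work in every period, the following regret bounds are attainable.*

*(a) For any compact $A\subset\mathbb R^d$ over which every linear function can be maximized with $\tau$ work: $O(d\sqrt{T\log T})+\mathrm{poly}(d,\tau,\log T)$.*

*(b) For a list of $N$ actions that affinely spans $\mathbb R^d$: $O(\sqrt{dT\log(2N/d)})+\mathrm{poly}(N,\log T)$. For the $N$-armed bandit: $(1+\varepsilon)\sqrt{2NT}+\mathrm{poly}(N,1/\varepsilon,\log T)$.*

*(c) For contextual bandits with $k$ arms, adversarial contexts from a finite set $X$, and a table of $N\ge k$ policies: $O(\sqrt{kT\log(2N/k)})+\mathrm{poly}(N,|X|,\log T)$.*

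For the hardest action sets, the leading term in (a) is within $O(\sqrt{\log T})$ of what unlimited computation can achieve [16].

**Scheduling Settings:** Part (a) removes the stochastic assumption of [6] and lowers the leading term by a factor $n^2$. It also covers the single machine case of the weighted objective, which [6] left open.

**THEOREM 1.3.** *Let job sizes in $[0,1]$ be adversarial. With output by reference and $O(1)$ work in every period, total completion time on $m\le n$ identical machines admits regret $O(\frac{n^3}{m}\sqrt{T\log T})+\mathrm{poly}(n,\log T)$. For $m=1$ the same bound holds for weighted completion time with known weights in $(0,1]$.*

**Lower Bound:** A single machine algorithm has *movement $w$* if, in every run, there are at most $wT$ pairs $(t,j)$ such that job $j$ changes position between periods $t-1$ and $t$. Any algorithm that keeps its schedule in one array and does at most $wT$ total work has movement $w$.

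**THEOREM 1.4.** *Consider total completion time on one machine against an oblivious adversary, with $T\ge n\ge2$ and $1\le w\le n$. Every algorithm with movement $w$ has regret*
$$\Omega\Big(\min\Big\{n^2T,\ \frac{n^{3.5}\sqrt{T/w}}{\log^{1.5}T}\Big\}\Big)$$
*on some input. An algorithm that uses one array for its current schedule, with movement $w$ and $O(wT)$ total work, has regret $O(n^{3.5}\sqrt{(T/w)\log T})+\mathrm{poly}(n,\log T)$.*

Every algorithm has movement $n$, so for $m=1$ the leading term of Theorem 1.3 is optimal up to logarithms. An algorithm limited to a few swaps per period loses a factor of about $\sqrt n$.

### 1.2 Related Work

Dani, Hayes and Kakade [16] established $\sqrt T$ regret for adversarial linear bandits. Abernethy, Hazan and Rakhlin [1] obtained it efficiently using self-concordant barriers. Bubeck, Cesa-Bianchi and Kakade [9] proved the bound $O(\sqrt{dT\log N})$. Regret $\tilde O(d\sqrt T)$ also follows from volumetric spanners [20] or the entropic barrier [11]. Ito et al. [21] and Wei [31] work from a linear optimization oracle. To our knowledge, all published algorithms with near-optimal regret on general action sets use at least $d$ operations per period.

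For permutations, Ailon, Hatano and Takimoto [2] obtain regret $O(n^{3.5}\sqrt T)$, in our units, with $O(n^3)$ work per period. CombBand [13] obtains $O(n^3\sqrt{T\log n})$ but needs permanents. The results of [6, 7], and the sublinear-time linear bandits of [32], assume stochastic losses. Sato and Ito [28] implement Exp3 in constant time for the $N$-armed bandit, where an observation changes only one weight. In a linear bandit, it changes the whole state.

Several of our ingredients are borrowed. The potentials come from [11] and from the Tsallis-entropy analyses in [4, 22, 33], and the constant in $\sqrt{2NT}$ is that of [33]. Adding a small logarithmic barrier follows [10]. A stale table with one random correction is the device behind SAGA [17]. Mhammedi and Gatmiry [26] reuse a Taylor expansion over many periods. Offsetting an algorithm's lag by a separate gain appears in [8], there with extra queries, and restarting after negative regret appears in [12]. Our lower bound combines the multi-scale random walk of Dekel et al. [18] with noise shared across coordinates, as in [14].

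## 2 Proofs of Results

### 2.1 General Setting

Mirror descent keeps a vector $y$ of accumulated estimates and plays a random action with mean $\nabla\Phi(y)$. Since losses are affine, only this *mean* has to be current. Over a short distance, the mean depends almost linearly on $y$. We will therefore correct an outdated mean using an unbiased guess of one random coordinate of the change in $y$, and produce that guess in constant time. We also overcorrect slightly. The resulting surplus pays for numerical errors and keeps the number of full recomputations small.

Let $\mathcal K=\mathrm{conv}(A)$. With polynomially many oracle calls we pass to the affine hull of $A$ and compute a 2-approximate barycentric spanner of $A-a_0$ [5]. After an affine change of coordinates, $\mathcal K$ contains $0$ and the unit vectors and lies in $[-2,2]^d$. Every loss is then $\sqrt d$-Lipschitz.

A *mixture* is an explicit convex combination of stored actions. To play it, we draw one of these actions, which takes $O(1)$ work with an alias table [30]. The next lemma is standard [19].

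**LEMMA 2.1.** *Given $v$ and $\delta>0$, a mixture $v'$ with $\|v-v'\|\le\mathrm{dist}(v,\mathcal K)+\delta$ can be found with $\mathrm{poly}(d,\log(2+\|v\|),\log(1/\delta))$ operations and oracle calls.*

*Proof.* The distance is the maximum of the concave function $h\mapsto\langle h,v\rangle-\max_{a\in A}\langle h,a\rangle$ on the unit ball. Approximate it within $\delta/2$ by the ellipsoid method, and let $A'$ be the set of oracle answers. The same run is valid for $A'$, so $\mathrm{dist}(v,\mathrm{conv}A')\le\mathrm{dist}(v,\mathcal K)+\delta/2$. Now solve the explicit nearest point problem over $\mathrm{conv}A'$ within $\delta/2$. ∎

*Definition 2.2.* A *$(\Lambda,\kappa)$-potential*, where $\Lambda,\kappa\ge1$, is a $C^3$ function $\Phi:\mathbb R^d\to\mathbb R$ with $\Phi(0)=0$, gradients in $\mathcal K$ and Hessians $H_y\succ0$. Write $\|h\|_y^2=h^\top H_yh$ and $(\|v\|_y^*)^2=v^\top H_y^{-1}v$. We require:

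1. For each $a\in A$ there is $u\in(1-\frac1T)a+\frac1T\mathcal K$ with $\langle y,u\rangle-\Phi(y)\le\Lambda$ for all $y$.
2. $|D^3\Phi(y)[h,h,h]|\le2\kappa\|h\|_y^3$ for all $y,h$ (self-concordance).

**LEMMA 2.3.** *(i) If $\nu=\kappa\|h\|_y<1$, then $(1-\nu)^2H_y\preceq H_{y+h}\preceq(1-\nu)^{-2}H_y$. (ii) If $\|v-\nabla\Phi(y)\|_y^*\le1/\kappa$, then $v\in\mathcal K$.*

*Proof.* Part (i) is [27, Theorem 2.1.1]. For (ii), take $\|h\|_y=1$ and let $\phi(t)=\Phi(y+th)$. Self-concordance makes $(\phi'')^{-1/2}$ a $\kappa$-Lipschitz function, so $\phi''(t)\ge(1+\kappa t)^{-2}$ for $t\ge0$. Hence
$$\max_{x\in\mathcal K}\langle h,x\rangle\ge\sup_t\phi'(t)\ge\phi'(0)+1/\kappa\ge\langle h,v\rangle.$$
No hyperplane separates $v$ from $\mathcal K$. ∎

Say that $y$ has *reach $r$* if it is obtained from $0$ by at most $r$ steps, each of norm at most $1/(2\kappa)$ in the local norm at its starting point. By (i), such a point satisfies
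$$H_y\succeq4^{-r}H_0,\qquad\|y\|_0\le2^r.\tag{1}$$

*Definition 2.4.* An *$\alpha$-probe at $y$* consists of a point $c$, a matrix $\hat H$, vectors $e_1,\dots,e_K$, and a randomized procedure. The procedure plays one period with $O(1)$ work and returns $(i,x)\in[K]\times[-1,1]$. We require
$$\|c-\nabla\Phi(y)\|_y^*\le\alpha,\qquad H_y\preceq\hat H\preceq(1+\alpha)H_y,\qquad\|e_i\|_y\le KT^{1/4}\ \text{ for all }i.$$
For every choice of the adversary, with loss $\ell$, the procedure must have expected loss at most $\ell(c)+\alpha/\sqrt T$ and satisfy
$$\mathbb E[xe_i]=-\nabla\ell,\qquad\mathbb E\|xe_i\|_y^2\le(1+\alpha)V.$$

An *efficient $(\Lambda,V)$-scheme of size $s$* is a $(\Lambda,\kappa)$-potential together with a routine for building probes. Given $\alpha\in(0,1)$ and $y$ of reach $r$, the routine uses $\mathrm{poly}(s,r,1/\alpha)$ work and returns an $\alpha$-probe with probability at least $1-T^{-2}$. We also require that $V\ge1/4$, that $d,\Lambda,V,\kappa,\log T\le s$, and that linear optimization over $A$ takes $\mathrm{poly}(s)$ work.

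The list can be padded with zero vectors, so any bound $\|e_i\|_y\le\mathrm{poly}(s,r,1/\alpha)\,T^{1/4}$ is enough.

We prove Theorem 1.1 with the factor $1+O(\varepsilon)$ for $\varepsilon\le1/10$, which suffices after rescaling $\varepsilon$. Set
$$\theta=\frac{\varepsilon}{20d\kappa},\quad\alpha=\varepsilon\theta,\quad\rho=\frac{1+5\varepsilon}{5\kappa},\quad L=\Big\lceil\frac{2(\Lambda+\varepsilon)}{\varepsilon\theta^2}\Big\rceil,\quad\eta_0=\sqrt{\frac{2\Lambda}{VT}}.$$
Pad all $\alpha$-probes at points of reach $L$ to a common length $K=\mathrm{poly}(s,1/\varepsilon)$, and put $\Delta=2K^3dT^{1/4}$. We may assume
$$\Delta\le\theta/\eta_0.\tag{2}$$
Otherwise $T\le\mathrm{poly}(s,1/\varepsilon)$, and always playing $a_0$ proves the theorem.

**Algorithm 1: Constant Work Mirror Descent**

```
Data: Efficient scheme, horizon T, accuracy ε
Result: One action per period, until period T
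 1  for phase p = 0, 1, 2, ... do
 2      η ← η₀/2^p;  M ← θ/η;  y ← 0
 3      repeat L times                      // each repetition is an epoch
 4          Build an α-probe (c, Ĥ, e_1, ..., e_K) at y
 5          Factor Ĥ = BBᵀ, where B has columns b_1, ..., b_d
 6          Find mixtures within distance 1/(T√d) of the points c ± ρb_j
 7          E_i ← Bᵀe_i/(1−ε) for all i;  set all z_i, z'_ij, S_j to 0
 8          repeat                          // one active period
 9              with probability 1−ε:
10                  Run the probe, get (i, x), and set z_i ← z_i + x
11              otherwise:
12                  Draw j uniformly from [d]
13                  Draw σ ∈ {−1, +1} with mean Guess(j)/(4M)
14                  Play the mixture for c + σρb_j
15          until Refresh() ≥ 2M
16          y ← y + η Σ_i z_i e_i/(1−ε)
```

**Algorithm 2: Counter Procedures**

```
Data: Counters z_i, stale copies z'_ij, sums S_j = Σ_i z'_ij E_ij
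 1  Procedure Guess(j):
 2      Draw i uniformly from [K]
 3      return S_j + K(z_i − z'_ij)E_ij
 4  Procedure Refresh():
 5      (i, j) ← the next cell of [K]×[d] in a fixed cyclic order
 6      S_j ← S_j + (z_i − z'_ij)E_ij;  z'_ij ← z_i
 7      return |S_j|
```

All computation outside lines 8–15 of Algorithm 1, including preprocessing, is done one step per period while playing $a_0$. We call these periods *idle*. If a faulty probe makes an instruction undefined or causes a time bound to be exceeded, the algorithm plays $a_0$ from then on. The next three lemmas concern the run up to the first faulty probe.

Within an epoch let $Z=\sum_iz_iE_i$. Active periods never compute this vector. An epoch is *completed* if the test in line 15 succeeds.

**LEMMA 2.5.** *Guess$(j)$ has mean $Z_j$ and absolute value at most $3M$. At all times $\|Z\|_\infty\le4M$. At the end of a completed epoch, $\|Z\|\ge M$.*

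*Proof.* We have $Z_j=S_j+\sum_i(z_i-z'_{ij})E_{ij}$, which gives the mean. Every cell was initialized or refreshed within the last $Kd$ periods, and each period changes one counter by at most $1$. So $\sum_i|z_i-z'_{ij}|\le Kd$. Also $\|E_i\|\le2KT^{1/4}$.

It follows that $|Z_j-S_j|$, $|\mathrm{Guess}(j)-S_j|$ and the change in $S_j$ during one refresh are each at most $\Delta$. By (2), $\Delta\le M$. All $|S_j|$ are below $2M$ until the last refresh of the epoch, which leaves one of them in $[2M,3M]$. The three bounds follow. ∎

In particular, line 13 is well defined. The step $h$ in line 16 satisfies $B^\top h=\eta Z$, so
$$\|h\|_y\le\eta\|Z\|\le4\theta\sqrt d\le\varepsilon/(5\kappa).\tag{3}$$
Thus $y$ always has reach $L$. Moreover $\|b_j\|_y^*\le\sqrt{1+\alpha}$ and $\alpha+\rho\sqrt{1+\alpha}\le1/\kappa$. By Lemma 2.3(ii) the points $c\pm\rho b_j$ lie in $\mathcal K$, and Lemma 2.1 implements line 6.

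**LEMMA 2.6.** *Every period takes $O(1)$ work, and there are $\mathrm{poly}(s,1/\varepsilon)$ idle periods.*

*Proof.* Lines 9–15 use a constant number of operations. If an epoch of phase $p$ is completed, then $2^p\theta/\eta_0=M\le\|Z\|\le T\Delta$, so $2^p\le T$ by (2). Hence there are at most $L(\log_2T+2)$ epochs. Each needs $\mathrm{poly}(s,1/\varepsilon)$ idle periods. ∎

We turn to the regret. Fix $a\in A$, and take $u$ from Definition 2.2. In an active period $t$, let $\hat g_t=xe_i/(1-\varepsilon)$ if the probe is run, and $\hat g_t=0$ otherwise. Let $\xi_t=B^\top\hat g_t$ be the change in $Z$, and let $Z^t$ be the value of $Z$ before the period. With $\lambda=(1+5\varepsilon)\eta$, define
$$R_t=\langle\hat g_t,u-c\rangle-\lambda\langle\xi_t,Z^t\rangle.$$

**LEMMA 2.7.** *On every run, summing over the active periods up to any time,*
$$\sum_tR_t\le\frac{\Lambda+\varepsilon}{\eta_0}+\frac{(1+5\varepsilon)\eta_0}{2}\sum_t\|\xi_t\|^2.$$

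*Proof.* Let $\Psi(y)=\Lambda+\Phi(y)-\langle y,u\rangle$. Then $\Psi\ge0$ and $\Psi(0)=\Lambda$.

Consider one epoch, possibly unfinished. Put $G=\sum_t\hat g_t$ and $h=\eta G$, and let $Z=B^\top G$ be the final value. Note that $\|G\|_y\le\|Z\|$. By (3) and Lemma 2.3(i), the Hessian is at most $(1+\varepsilon)H_y$ between $y$ and $y+h$. Taylor's theorem and the accuracy of $c$ give
$$\langle G,u-c\rangle\le\frac{\Psi(y)-\Psi(y+h)}{\eta}+\alpha\|Z\|+\frac{(1+\varepsilon)\eta}{2}\|Z\|^2.$$
Expanding $\|Z\|^2$ gives
$$\lambda\sum_t\langle\xi_t,Z^t\rangle=\frac\lambda2\|Z\|^2-\frac\lambda2\sum_t\|\xi_t\|^2.$$
Subtract, and write $\nu=\eta\|Z\|$:
$$\sum_tR_t\le\frac{\Psi(y)-\Psi(y+h)}{\eta}+\frac{\varepsilon(\theta\nu-2\nu^2)}{\eta}+\frac\lambda2\sum_t\|\xi_t\|^2.\tag{4}$$

Since $\eta\le\eta_0$, the last terms of (4), summed over epochs, are covered by the last term in the lemma. The middle term is always at most $\varepsilon/\eta$. In a completed epoch $\nu\ge\theta$ by Lemma 2.5, so the middle term is at most $-\varepsilon\theta^2/\eta$. The first terms telescope within a phase to at most $\Lambda/\eta$.

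By the choice of $L$, the first two terms therefore total at most $-(\Lambda+\varepsilon)/\eta$ over a completed phase. Over the last phase they total at most $(\Lambda+\varepsilon)/\eta$. If the last phase has index $p$, the overall total is at most
$$\frac{\Lambda+\varepsilon}{\eta_0}\Big(2^p-\sum_{i=0}^{p-1}2^i\Big)=\frac{\Lambda+\varepsilon}{\eta_0}.\qquad∎$$

*Proof of Theorem 1.1.* Call a period *good* if it is active and no probe so far is faulty. This is determined before the period begins. In a good period, condition on the past and on the adversary's choice, and let $g_t=-\nabla\ell_t$. Then
$$\mathbb E\hat g_t=g_t,\qquad\mathbb E\|\xi_t\|^2\le\frac{(1+\alpha)^2}{1-\varepsilon}V.$$

By Lemma 2.5, the point $c+\sigma\rho b_j$ has mean $c+\frac{\rho}{4dM}BZ^t$. Replacing it by its mixture changes the loss by at most $1/T$. Our parameters satisfy $\varepsilon\rho/(4dM)=\lambda$. Hence
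$$\mathbb E\,\ell_t(a_t)\le\ell_t(c)-\lambda\langle B^\top g_t,Z^t\rangle+\frac{\alpha}{\sqrt T}+\frac1T.$$
Now $\ell_t(c)-\ell_t(u)=\langle g_t,u-c\rangle$ and $\ell_t(u)\le\ell_t(a)+1/T$. Therefore
$$\mathbb E[\ell_t(a_t)-\ell_t(a)]\le\mathbb ER_t+\frac\alpha{\sqrt T}+\frac2T.$$

Sum over good periods and apply Lemma 2.7. At most $T$ probes are built, so a fault has probability at most $1/T$ and adds at most $1$ to the regret. Each idle period adds at most $1$. By Lemma 2.6,
$$\mathrm{Regret}(T)\le(1+O(\varepsilon))\Big(\frac\Lambda{\eta_0}+\frac{\eta_0VT}2\Big)+\alpha\sqrt T+\mathrm{poly}(s,1/\varepsilon).$$
The bracket equals $\sqrt{2\Lambda VT}$, and $\alpha\sqrt T=O(\varepsilon\sqrt{\Lambda VT})$. ∎

### 2.2 Bandit Settings

We now construct the schemes. The usual least squares estimator supplies probes for linear bandits.

**LEMMA 2.8.** *Let $q$ be a distribution on mixtures $v_1,\dots,v_J$, with mean $c$ and covariance $C\succ0$. Suppose $\mathrm{tr}(H_yC^{-1})\le(1+\alpha/3)\Gamma$, and suppose $c$ and a given $\hat H$ are as accurate as Definition 2.4 requires. Then an $\alpha$-probe with $V=\Gamma/4$ can be built with polynomial work.*

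*Proof.* Mix $q$ with the uniform distribution on $[J]$ at rate $\gamma=\alpha/(3\sqrt T)$. The result $q'$ has mean $c'$ and covariance $C'\succeq(1-\gamma)C$. Set $e_i=(C')^{-1}(v_i-c')$. The procedure draws $i\sim q'$, plays $v_i$, and returns $i$ together with $x=\frac12-(\text{observed loss})$.

Its expected loss is $\ell(c')\le\ell(c)+\gamma$. Since $\mathbb E[x\mid i]=\frac12-\ell(c')-\langle\nabla\ell,v_i-c'\rangle$, we have $\mathbb E[xe_i]=-\nabla\ell$. Furthermore,
$$\sum_iq'_i\|e_i\|_y^2=\mathrm{tr}\big(H_y(C')^{-1}\big)\le(1+\alpha)\Gamma.$$
With $|x|\le1/2$ this gives the second moment bound. With $q'_i\ge\gamma/J$ it gives $\|e_i\|_y^2\le6\Gamma J\sqrt T/\alpha$. ∎

*Proof of Theorem 1.2(a).* Let $\Phi(y)=\ln\mathbb E\exp\langle y,U\rangle$, with $U$ uniform on $\mathcal K$. Its gradient and Hessian are the mean and covariance of the density $p_y(v)\propto\exp\langle y,v\rangle$ on $\mathcal K$. Its third derivative along $h$ is the third central moment of a log-concave variable. Such a moment is at most twice the cubed standard deviation in absolute value [11], so $\kappa=1$.

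The set $(1-\frac1T)a+\frac1T\mathcal K$ holds a $T^{-d}$ fraction of the volume of $\mathcal K$. If $u$ is its centroid, Jensen's inequality gives $\Phi(y)\ge\langle y,u\rangle-d\ln T$. So $\Lambda=d\ln T$.

To build probes we use the following result [24]. Given a membership oracle for a convex body lying between known concentric balls of radii $r_1<r_2$, one can sample from the density proportional to $\exp\langle y,v\rangle$ on it within total variation $\delta$. The work is polynomial in $d$, $\log(r_2/r_1)$, $\log(2+r_2\|y\|)$ and $\log(1/\delta)$.

The standard simplex holds at least a $1/(4^dd!)$ fraction of the volume of $\mathcal K$, so $H_0\succeq2^{-\mathrm{poly}(d)}I$. By (1), both $\|y\|$ and $\|H_y^{-1}\|$ are at most $2^{\mathrm{poly}(d,r)}$.

Lemma 2.1 gives approximate distances rather than exact membership, so we run the sampler on $\{v:\mathrm{dist}(v,\mathcal K)\le\zeta\}$, with $\zeta$ uniform in $[0,\delta_1]$. This body lies inside a dilation of $\mathcal K$ by $1+\delta_1/r_1$. For $\delta_1=\delta2^{-\mathrm{poly}(d,r)}$ the target distribution thus changes by at most $\delta$. If the sampler makes at most $Q$ queries, then for fixed coins its decision tree contains fewer than $2^Q$ query points. Distances accurate to $2^{-Q-1}\delta\delta_1$ answer all of them correctly with probability at least $1-\delta$ over $\zeta$. So we can sample from $p_y$ within total variation $3\delta$ with polynomial work.

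A log-concave variable with mean $0$ and variance $1$ exceeds $t$ in absolute value with probability at most $\exp(1-t)$ [25]. Work in coordinates where $p_y$ is isotropic, truncate, and apply Hoeffding's inequality to each first and second moment. With $J=\mathrm{poly}(d,1/\alpha,\log T)$ samples and $\delta=1/(6JT^2)$, the following holds with probability at least $1-T^{-2}$: the empirical mean is within $\alpha/2$ of $\nabla\Phi(y)$ in $\|\cdot\|_y^*$, and the empirical covariance lies between $(1\pm\alpha/8)H_y$.

Replace each sample by a mixture within distance $\alpha2^{-\mathrm{poly}(d,r)}$. The new mean is within $\alpha$, and the new covariance $C$ lies between $(1\pm\alpha/4)H_y$. Lemma 2.8 applies with $\hat H=(1+\alpha/3)C$ and $\Gamma=d$. Theorem 1.1 gives the leading term $(1+\varepsilon)d\sqrt{T\ln T/2}$. ∎

*Proof of Theorem 1.2(b).* For $\omega\in(0,1/2]$ and distributions $p$ on $A$, let
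$$f(x)=-\frac{x^{1-\omega}}{\omega(1-\omega)}-\frac{\ln x}{N\ln T},\qquad F(p)=\sum_af(p_a)-Nf(1/N),$$
and define $\Phi(y)=\max_p\{\sum_ap_a\langle y,a\rangle-F(p)\}$. The uniform distribution minimizes $F$, so $\Phi(0)=0$.

We have $f''(x)=x^{-1-\omega}+x^{-2}/(N\ln T)$, and hence
$$|f'''(x)|\le2f''(x)/x\le2\sqrt{N\ln T}\,f''(x)^{3/2}.$$
Self-concordance is preserved by sums, by affine substitutions, and by conjugating a nondegenerate function that tends to infinity at the boundary of its domain [27]. Thus $\kappa=\sqrt{N\ln T}$.

Give weight $1-1/T$ to an action $a$ and spread the rest uniformly. At this distribution $F\le\frac{N^\omega-1}{\omega(1-\omega)}+1$. So we may take $\Lambda=N^\omega/(\omega(1-\omega))$.

Let $p$ be the maximizer at $y$, with mean $\mu=\nabla\Phi(y)$ and covariance $C$. The optimality condition says that $f'(p_a)-\langle y,a\rangle$ does not depend on $a$. Differentiating it gives
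$$\|h\|_y^2=\min_{b\in\mathbb R}\sum_a\frac{(\langle h,a\rangle-b)^2}{f''(p_a)}\le\min_{b\in\mathbb R}\sum_ap_a^{1+\omega}(\langle h,a\rangle-b)^2.\tag{5}$$
The leverage scores $\beta_a=p_a(a-\mu)^\top C^{-1}(a-\mu)$ lie in $[0,1]$ and sum to $d$. By (5) and Hölder's inequality,
$$\mathrm{tr}(H_yC^{-1})\le\sum_ap_a^\omega\beta_a\le\Big(\sum_a\beta_a^{1/(1-\omega)}\Big)^{1-\omega}\le d^{1-\omega}.$$

By (1) and the equality in (5) at $y=0$, all differences $\langle y,a-a'\rangle$ are at most $2^{\mathrm{poly}}$, where the polynomial is in $N,r,\log T$. The optimality condition then gives $p_a\ge2^{-\mathrm{poly}}$. Nested bisection computes $p$ to relative error $\alpha2^{-\mathrm{poly}}$ with polynomial work, and hence computes $\mu$, $C$ and $H_y$ as accurately as Lemma 2.8 needs.

We obtain $V=d^{1-\omega}/4$, so
$$2\Lambda V=\frac{d\,(N/d)^\omega}{2\omega(1-\omega)}.$$
The choice $\omega=1/(2+\ln(N/d))$ gives the first bound. The $N$-armed bandit is the vertex set of a simplex, with $d=N-1$. There $\omega=1/2$ gives $2\Lambda V\le2N$. ∎

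*Proof of Theorem 1.2(c).* In each period the adversary picks a context $\chi\in X$ and a loss in $[0,1]$ for each arm. Playing policy $\pi$ means reading $\chi$ and pulling arm $\pi(\chi)$. View the policies as the vertices of a simplex and use the potential from (b). A vector $h$ is now a function on policies, up to an additive constant.

Compute $p$, $c$ and $\hat H$ as in (b). Mix in the uniform distribution at rate $\gamma=\alpha/(3\sqrt T)$ to obtain $p'\ge p/(1+\alpha)$. Let $Q_{\chi,j}$ and $Q'_{\chi,j}$ be the probabilities that $\pi(\chi)=j$ under $p$ and $p'$. For each pair with $Q'_{\chi,j}>0$, list the vector
$$e_{\chi,j}(\pi)=\mathbf 1[\pi(\chi)=j]/Q'_{\chi,j}.$$

The procedure plays $\pi\sim p'$ and returns the index $(\chi,\pi(\chi))$ with $x=\frac12-(\text{observed loss})$. Its expected loss is at most $\ell(c)+\gamma$. The estimate has mean $\pi\mapsto\frac12-\ell(\pi)$, as required. By (5),
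$$\|e_{\chi,j}\|_y^2\le Q_{\chi,j}^{1+\omega}/(Q'_{\chi,j})^2\le2N/\gamma,$$
and
$$\sum_jQ'_{\chi,j}\|e_{\chi,j}\|_y^2\le(1+\alpha)\sum_jQ_{\chi,j}^\omega\le(1+\alpha)k^{1-\omega}.$$
So $V=k^{1-\omega}/4$. Take $\omega=1/(2+\ln(N/k))$ and apply Theorem 1.1. ∎

### 2.3 Scheduling Settings

*Proof of Theorem 1.3.* The total completion time of a schedule is $\langle a,P\rangle$, where $a_j$ counts job $j$ and the jobs after it on its machine. For every nonnegative size vector, dealing the jobs to the machines in turn, shortest first, is optimal [15]. The vector $a$ of such a schedule is a permutation of $(\lceil i/m\rceil)_{i\in[n]}$.

Let $A$ be the set of these permutations. Applying the preceding fact to $\mathbb E\sum_tP^t$ shows that $A$ contains a best comparator among all schedules. Sorting optimizes any linear function over $A$, and we store the corresponding schedule with each answer. Costs lie in $[0,2n^2/m]$. Dividing them by $2n^2/m$ and applying Theorem 1.2(a) proves the first claim.

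On one machine with weights $w_j$, the cost is again $\langle a,P\rangle$, where $a_j$ is the total weight of $j$ and the jobs after it. Moving $i$ from directly before $j$ to directly after it changes the cost by $w_iP_j-w_jP_i$. Hence Smith's rule [29], which sorts by $P_j/w_j$, is optimal even when $P$ has negative entries, and it serves as the oracle. Costs lie in $[0,n^2]$, so Theorem 1.2(a) applies again. ∎

### 2.4 Lower Bound

We add the same noise to every job. This noise does not affect which schedule is best, but it hides the size of a job unless that job changes position.

Let $D=\lfloor\log_2T\rfloor+1$, and let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Following [18], set $W_0=0$ and $W_t=W_{t^-}+\zeta_t$, where the $\zeta_t$ are independent centered Gaussians with standard deviation $1/(16D)$. Each $W_t$ is a sum of at most $D$ increments. Each period lies in at most $D$ of the intervals $(t^-,t]$, because intervals of equal length are disjoint.

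Draw $\sigma\in\{-1,1\}^n$ uniformly and set
$$P_j^t=\tfrac12+W_t+\delta\sigma_j,\qquad\delta=\min\Big\{\frac14,\ \frac1{200}\sqrt{\frac{n^3}{D^3wT}}\Big\}.$$
For now we allow sizes outside $[0,1]$. Extend the algorithm to such inputs in any way that respects its movement bound. Let $\mathbb P_\sigma$ be the law of its coins and observations. Let $\tau_j$ be the total variation distance between $\mathbb P_\sigma$ and the law with $\sigma_j$ flipped, averaged over $\sigma$.

**LEMMA 2.9.** $\frac1n\sum_j\tau_j\le\frac14$.

*Proof.* Let $a^t$ be the coefficient vector of the schedule in period $t$. Its entries sum to $\binom{n+1}2$, so observing the cost is equivalent to observing
$$Y_t=W_t+\delta\langle a^t,\sigma\rangle\Big/\tbinom{n+1}2.$$
Put $a^0=0$ and $Y_0=0$. Given the coins and the past, $Y_t-Y_{t^-}$ is Gaussian with standard deviation $1/(16D)$ and mean $\delta\langle a^t-a^{t^-},\sigma\rangle/\binom{n+1}2$. Flipping $\sigma_j$ shifts this mean by at most $4\delta/n$, and does not shift it if $a_j^t=a_j^{t^-}$.

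Let $U_j$ count the periods $t$ with $a_j^t\ne a_j^{t-1}$. At most $DU_j$ periods have $a_j^t\ne a_j^{t^-}$. By the chain rule, the KL-divergence from $\mathbb P_\sigma$ to the flipped law is at most $2048\,\delta^2D^3\,\mathbb E_\sigma[U_j]/n^2$.

Finally, $\sum_jU_j\le wT+n\le2wT$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_j\tau_j\le\sqrt{2048\,\delta^2D^3wT/n^3}\le\frac14.\qquad∎$$

*Proof of Theorem 1.4.* Sorting by $\sigma$ is optimal in every period. The excess cost of a schedule is the sum of the size differences of its inverted pairs [23]. Here each such pair contributes $2\delta$.

Fix jobs $i\ne j$ and all other signs, and compare the instances with $(\sigma_i,\sigma_j)=(1,-1)$ and $(-1,1)$. Every schedule inverts the pair in exactly one of them. So the expected numbers of periods with an inversion sum to at least $T(1-\mathrm{TV})$, where TV is the distance between the two laws.

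Apply the triangle inequality through $(1,1)$ and through $(-1,-1)$, and average the two bounds. Averaged over the other signs, TV is at most $\tau_i+\tau_j$. Each sign pattern has probability $1/4$, so by Lemma 2.9 the expected regret is at least
$$\frac{2\delta T}{4}\sum_{i<j}(1-\tau_i-\tau_j)\ge\frac{\delta T}4\binom n2\ge\frac{\delta Tn^2}{16}.$$

Now clip $W_t$ to $[-\frac14,\frac14]$ in the definition of $P^t$, so that all sizes lie in $[0,1]$. Since $\mathrm{Var}(W_t)\le1/(256D)$, clipping changes the run with probability at most $2T\exp(-8D)<10^{-6}$. In both games the regret lies in $[0,\delta Tn^2/2]$. The expected regret therefore remains $\Omega(\delta Tn^2)$, and some fixed input attains this value. This proves the lower bound.

For the upper bound, divide time into blocks of $b=\lceil n/w\rceil$ periods. Run the algorithm of Theorem 1.3 with one step per block. Copy its schedule into the array at the start of a block, and report the average cost at the end. This is the cost of that schedule on the block's average size vector, which is fixed in advance. The regret is at most
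$$b\Big(O\big(n^3\sqrt{\lceil T/b\rceil\log T}\big)+\mathrm{poly}(n,\log T)\Big),$$
which is the claimed bound. There are at most $nT/b\le wT$ changes of position, and the total work is $O(T+n\lceil T/b\rceil)=O(wT)$. ∎

## 3 Conclusion and Future Work

For long horizons and output by reference, the mirror descent bounds considered here can be attained with constant work per period and essentially the same leading constant. For a single machine schedule edited in one array, the obstacle is the cost of moving jobs, and Theorem 1.4 determines that cost up to logarithms.

Three questions remain. First, our additive polynomial is far too large for practical use, and a combinatorial algorithm with constant work and near-optimal regret for every horizon would be valuable. Second, we bound pseudo-regret and do not obtain high-probability bounds against adaptive adversaries. Third, the proof needs unbiased estimates, so it does not cover the biased estimators used in bandit convex optimization.
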